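\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{fullpage}
\usepackage[parfill]{parskip}
\usepackage[hidelinks]{hyperref}
\SetKwInput{Input}{Input}
\SetKwInput{Output}{Output}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\val}{\mathrm{val}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A simple quantum interior point method\\ for tall linear programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Apers and Gribling showed that a quantum interior point method can solve a linear program with $n$ constraints and $d$ variables to precision $\eps$ in time $\sqrt n\cdot\poly(d,\log n,\log(1/\eps))$, using $\tO(\sqrt n\,d^5)$ row queries. We give a short proof of this theorem, which also lowers the query bound to $\tO(\sqrt n\,d^2)$.

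Like theirs, our method is based on the Lewis weight barrier. This barrier is a minimum over ellipsoids, and we let the ellipsoid be a variable that moves together with the iterate. The gradient is then an expectation over an explicit distribution on the rows, which we estimate by a sample average. The analysis consists of two elementary inequalities. It needs no spectral approximation, no computation of leverage scores or Lewis weights, no quantum mean estimation and no self-concordance.
\end{abstract}

\section{Introduction}

This paper concerns linear programs (LPs)
\[
\val=\min\{c^Tx : x\in P\},\qquad P=\{x\in\R^d : Ax\ge b\},
\]
whose constraint matrix $A\in\R^{n\times d}$ is tall. The two classical routes to a polynomial time algorithm are the ellipsoid method~\cite{Kha} and interior point methods (IPMs)~\cite{Kar}. Apers and Gribling~\cite{AG} proved that a quantum computer can run an IPM in time $\tO(\sqrt n\poly(d))$, which for $n\gg d$ is less than the time needed to read the input.

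Their proof has several layers. A quantum algorithm for spectral approximation provides leverage scores, and many rounds of leverage scores provide Lewis weights. From these weights the Hessian of a barrier is obtained by another spectral approximation, and its gradient by preconditioned quantum multivariate mean estimation~\cite{CHJ}. The result then follows from a robust analysis of Newton's method and the self-concordance theorem of Lee and Sidford~\cite{LS}. We show that all of these layers can be dropped. We first describe the barrier and the algorithm, then state the result and compare it with earlier work.

\subsection{Interior point methods and the Lewis weight barrier}

An IPM stays in the interior of $P$ and approximately minimizes $\eta c^Tx+f(x)$ for growing $\eta$, where the \emph{barrier} $f$ blows up at the boundary. Write $a_i^T$ for the $i$-th row of $A$ and $s_i(x)=a_i^Tx-b_i$ for its slack. For an interior point $x$ and an invertible matrix $M\in\R^{d\times d}$, define
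\begin{equation}\label{eq:psi}
\psi(x,M)=\frac dp\log\sum_{i=1}^n\left(\frac{\|M^Ta_i\|}{s_i(x)}\right)^{p}-\log|\det M|,
\qquad p=2\lceil\log_2(4nd)\rceil .
\end{equation}
The ellipsoid $\{x+Mh:\|h\|\le1\}$ satisfies the $i$-th constraint exactly when $\|M^Ta_i\|\le s_i(x)$. So the first term penalizes the ellipsoid for sticking out of $P$, and the second rewards its volume. It is known that $\min_M\psi(x,M)$ is the $\ell_p$-\emph{Lewis weight barrier}, up to scaling and an additive constant (see Appendix~\ref{app:lewis}).

\subsection{Quantum algorithm}

Computing Lewis weights amounts to minimizing over $M$, and in~\cite{AG} this is done to high precision at every iterate. Our observation is that it need not be done at all. We take gradient steps in $x$ and $M$ simultaneously, in the coordinates where the current ellipsoid is the unit ball. Three facts make this work.
\begin{enumerate}
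\item[(i)] The gradient is an average of bounded terms, one per row, with weights proportional to the summands in~\eqref{eq:psi}. Each summand costs one row query. So $\tO(d^2)$ samples give the gradient to constant error, and Grover-type search provides them with $\tO(\sqrt n\,d)$ queries (Lemma~\ref{lem:gradient}).
\item[(ii)] If the gradient is large, a short step lowers $\eta c^Tx+\psi(x,M)$ by $\Omega(1/p)$ (Lemma~\ref{lem:step}).
\item[(iii)] If the gradient is small, then $x$ is within $2d/\eta$ of optimal (Lemma~\ref{lem:gap}), and we double $\eta$.
\end{enumerate}

\subsection{Main result and discussion}

As in~\cite{AG}, we assume that $P$ is bounded and full-dimensional and that we have an initial point well inside it. That is, we are given $x_0$ and $R\geq1$ such that
\begin{equation}\label{eq:start}
B(x_0,1/R)\subseteq P\subseteq B(x_0,R),
\end{equation}
where $B$ denotes a Euclidean ball. The notation $\tO$ hides factors polynomial in
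\[
L=\log(ndR)+\log(1+\|c\|/\eps).
\]
For $R,\|c\|\le\poly(n,d)$ these are polylogarithmic in $n$, $d$ and $1/\eps$. Apers and Gribling also phrase their assumption as a starting point near the central path. Appendix~\ref{app:start} covers that form, with no dependence on $R$ or $\|c\|$.

\begin{theorem}[Quantum IPM]\label{thm:main}
Given $\eps>0$, an initial point as above and query access to $A,b,c$, the quantum interior point method in Algorithm~\ref{alg:ipm} returns, with high probability, an explicit vector $\tilde x$ with
\[
A\tilde x\ge b\quad\text{and}\quad c^T\tilde x\le\val+\eps ,
\]
and all its iterates lie in the interior of $P$. It can be implemented with $\tO(\min\{n,\sqrt n\,d^2\})$ row queries and in time $\tO(\sqrt n\poly(d))$.
\end{theorem}

\paragraph{Comparison with the original bounds.}
Theorem~1.1 of~\cite{AG} gives $\tO(\sqrt n\,d^5)$ row queries and time $\tO(\sqrt n\poly(d))$ for the Lewis weight barrier. It also lists $\tO(nd)$ and $\tO(n^{3/4}d^{5/4})$ row queries, obtained by switching to the logarithmic or the volumetric barrier. We do not analyze those two variants, because no switch is needed: a minimum is at most a geometric mean, so
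\[
\min\{n,\sqrt n\,d^2\}\le n^{3/4}d,
\]
and our one method meets all three bounds for all $n$ and $d$. It takes $\tO(d)$ iterations where the Lewis weight method of~\cite{AG} takes $\tO(\sqrt d)$, but an iteration costs $\tO(\sqrt n\,d)$ queries rather than $\tO(\sqrt n\,d^{9/2})$. Our time bound holds for any row sparsity and does not require a QRAM.

\paragraph{Benchmark.}
Tall LPs can also be solved by using Grover search to find constraints violated by infeasible trial points. With the ellipsoid method this takes $\tO(\sqrt n\,d^2)$ row queries. With the much more involved cutting plane method of~\cite{LSW} it takes $\tO(\sqrt n\,d)$ \cite[Appendix~A]{AG}, a bound that we do not improve. Objois and Vladu~\cite{OV} find an exact solution with $\tO(\sqrt n\,d^3)$ queries through Clarkson's algorithm, and~\cite{Sen} reports $\tO(\sqrt n\,d^2)$ queries for LP-type problems of combinatorial dimension~$d$. These algorithms are not IPMs, so they do not give the theorem of~\cite{AG}. Our proof shows that an IPM can match the ellipsoid method's query bound with an equally elementary analysis.

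\paragraph{Open question.}
We draw fresh samples in every iteration, although the distribution changes slowly. Could reusing them lead to an IPM with $\tO(\sqrt n\,d)$ queries or fewer?

\subsection{Related work}

\paragraph{Lewis weights and ellipsoids.}
The description of Lewis weights by determinant maximization goes back to Lewis~\cite{Lew}, and was used algorithmically by Cohen and Peng~\cite{CP}. The barrier is due to Lee and Sidford~\cite{LS}. Song and Zhang~\cite{SZ} present it as a minimum over ellipsoids in order to extend it to semidefinite programs. Gribling, Sidford and Zhang~\cite{GSZ} compute the Lewis weights of a fixed matrix by a gradient method on a matrix potential close to $\psi(x,\cdot)$. Optimizing over center and shape together is familiar from work on inscribed ellipsoids~\cite{TKE,KT}, which corresponds to $p=\infty$. Our contribution is to use joint descent on~\eqref{eq:psi} as the IPM itself, with the direct analysis of Section~\ref{sec:step}.

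\paragraph{Optimization techniques.}
Counting steps by the decrease of the barrier function is standard for large-step IPMs~\cite{Gon}. Multiplicative gradient updates of a matrix are used in scaling algorithms~\cite{BFG}, and normalized steps for functions whose curvature is bounded by their gradient appear in~\cite{ZHSJ}. Lemma~\ref{lem:gap} adapts the usual argument that a dilate of the John ellipsoid contains the body.

\paragraph{Quantum sampling.}
Our only quantum subroutine is Hamoudi's algorithm for drawing many samples from a weight vector~\cite{Ham}. We recall its short proof in Section~\ref{sec:quantum}.

\section{Preliminaries}

\paragraph{Notation.}
We write $\mathcal S^d$ for the symmetric $d\times d$ matrices. On $\R^d\times\mathcal S^d$ we use the inner product $\langle(h,G),(h',G')\rangle=h^Th'+\Tr(GG')$ and its norm $\|\cdot\|$. Vector norms are Euclidean unless marked otherwise. We assume $c\ne0$, since otherwise $x_0$ is optimal. Zero rows of $A$ constrain nothing, so we give them weight zero and otherwise ignore them. As $P$ is bounded, $A$ has rank $d$ and $n>d$.

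\paragraph{Computational model.}
A row query returns $(a_i,b_i)$ and may be made in superposition over~$i$. The vector $c$ is read once, with $d$ queries. Time counts queries and elementary classical and quantum operations, and as in~\cite{AG} arithmetic is exact. ``With high probability'' allows failure probability $n^{-C}$, for any fixed $C\geq1$.

\paragraph{Local coordinates.}
A \emph{pair} $(x,M)$ consists of an interior point of $P$ and an invertible matrix. To a pair we associate
\[
v_i=\frac{M^Ta_i}{s_i(x)},\qquad u_i=\frac{v_i}{\|v_i\|},\qquad \pi_i=\frac{\|v_i\|^p}{\sum_j\|v_j\|^p},
\]
and $\E$ denotes expectation over $i\sim\pi$. Multiplying $M$ by a positive scalar changes neither $\psi$ nor $\pi$. We call the pair \emph{normalized} if $\max_i\|v_i\|=1$. Since
\begin{equation}\label{eq:slack}
s_i(x+Mh)=s_i(x)\,(1+v_i^Th),
\end{equation}
the ellipsoid $\{x+Mh:\|h\|\le1\}$ of a normalized pair lies in $P$. For $\eta>0$ our potential function is
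\[
\Phi_\eta(x,M)=\eta\,(c^Tx-\val)+\psi(x,M).
\]
A step in direction $(h,G)\in\R^d\times\mathcal S^d$ leads to $(x+Mh,\,M(I+G))$. The role of the gradient in these coordinates is played by
\begin{equation}\label{eq:g}
g=(g_1,g_2)=\Big(\eta M^Tc-d\,\E[v_i],\ \ d\,\E[u_iu_i^T]-I\Big).
\end{equation}

\section{Quantum algorithm for gradient approximation}\label{sec:quantum}

This section contains the quantum part of the proof.

\begin{lemma}[Gradient approximation]\label{lem:gradient}
Given a pair $(x,M)$, $\eta>0$ and $0<\delta\le1/e$, a quantum algorithm can, with probability at least $1-2\delta$, normalize the pair and then return $\tilde g\in\R^d\times\mathcal S^d$ with $\|\tilde g-g\|\le1/20$. It uses $\sqrt n\,d\cdot\polylog(n/\delta)$ row queries and time $\sqrt n\cdot\poly(d,\log(n/\delta))$.
\end{lemma}

The estimate is a sample average, and the samples come from the following routine.

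\begin{lemma}[Hamoudi~\cite{Ham}]\label{lem:sample}
Given query access to a nonzero $\omega\in\R^n_{\ge0}$, a quantum algorithm can output $\max_i\omega_i$ and $k$ independent samples from $\omega/\|\omega\|_1$, up to error $\delta\le 1/e$ in total variation. It uses $O(\sqrt{nk}\log(k/\delta))$ queries and time $\sqrt n\cdot\poly(k,\log(n/\delta))$.
\end{lemma}

\begin{proof}
If $k\ge n$, read all of $\omega$. Otherwise find its $k$ largest entries, which takes $O(\sqrt{nk}\log(1/\delta))$ queries with failure probability $\delta/2$~\cite{DHHM}. Let $\theta\le\|\omega\|_1/k$ be the smallest of them. We now know the vector $\bar\omega$ with $\bar\omega_i=\max\{\omega_i,\theta\}$, and $\|\bar\omega\|_1\le\|\omega\|_1+(n-k)\theta\le\frac nk\|\omega\|_1$.

Draw $i$ with probability proportional to $\bar\omega_i$ and accept it with probability $\omega_i/\bar\omega_i$. An accepted index has the desired distribution, and acceptance has probability at least $k/n$. Amplitude amplification~\cite{BHMT} therefore yields one sample with $O(\sqrt{n/k}\log(k/\delta))$ queries and failure probability $\delta/(2k)$. Repeat this $k$ times. Between queries, both phases only consult a table of $k$ known entries, which can be written into the circuit with $\poly(k,\log n)$ gates.
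\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gradient}]
Apply Lemma~\ref{lem:sample} with $k=\lceil6400\,d^2\log(1/\delta)\rceil$ to the weights $\omega_i=\|v_i\|^p$, each of which costs $O(1)$ row queries and $O(d^2+p)$ operations. Use the maximum to normalize the pair, read the sampled rows $i_1,\dots,i_k$, and return
\[
\tilde g=(\eta M^Tc,\,-I)+\frac1k\sum_{j=1}^kX_{i_j},\qquad X_i=d\,(-v_i,\ u_iu_i^T).
\]
For exact samples, $\tilde g$ has mean $g$. Since $\|X_i\|\le\sqrt2\,d$, the error $\|\tilde g-g\|$ has mean at most $\sqrt{2d^2/k}\le1/40$, and changing one sample changes it by at most $\beta=2\sqrt2\,d/k$. By McDiarmid's inequality~\cite{McD}, it exceeds its mean by $s$ with probability at most $\exp(-2s^2/(k\beta^2))$. For $s=1/40$ this is at most $\delta$.
\end{proof}

\section{Analysis of a single iteration}\label{sec:step}

The first lemma bounds the second-order error of a step. The point is that the matrix $d\,\E[u_iu_i^T]$ which controls this error is itself part of the gradient, so no closeness to the central path is required.

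\begin{lemma}[Effect of a step]\label{lem:step}
Let $(x,M)$ be normalized and let $(h,G)\in\R^d\times\mathcal S^d$ have norm $t\le1/(2p)$. Then $(x',M')=(x+Mh,\,M(I+G))$ is a pair, and
\[
\Phi_\eta(x',M')-\Phi_\eta(x,M)\le\langle g,(h,G)\rangle+5p\,(1+\|g\|)\,t^2 .
\]
\end{lemma}

\begin{proof}
As $t\le1/4$, the matrix $I+G$ is positive definite, and $x'$ is interior by~\eqref{eq:slack}. The step replaces $v_i$ by $(I+G)v_i/(1+v_i^Th)$, so the potential changes by
\begin{equation}\label{eq:change}
\eta c^TMh-\log\det(I+G)+\frac dp\log\E\big[e^{p\ell_i}\big],
\qquad \ell_i=\log\frac{\|(I+G)u_i\|}{1+v_i^Th}.
\end{equation}
We use that $\log(1+y)\le y$ for $y>-1$, that $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$, and that $e^y\le1+y+y^2$ for $|y|\le1$. Put
\[
z_i=u_i^TGu_i-v_i^Th,\qquad \tau_i=\sqrt{\|Gu_i\|^2+(u_i^Th)^2}\le t .
\]
Because $\|v_i\|\le1$, we have $|v_i^Th|\le|u_i^Th|$. Hence $|z_i|\le\sqrt2\,\tau_i$ and
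\[
\ell_i=\tfrac12\log\big(1+2u_i^TGu_i+\|Gu_i\|^2\big)-\log(1+v_i^Th)\le z_i+\tau_i^2 .
\]
Moreover $|z_i+\tau_i^2|\le2\tau_i\le1/p$, and therefore
\[
\frac dp\log\E\big[e^{p\ell_i}\big]\le\frac dp\,\E\big[p(z_i+\tau_i^2)+4p^2\tau_i^2\big]
=d\,\E[z_i]+(1+4p)\,d\,\E[\tau_i^2].
\]
By~\eqref{eq:g},
\[
d\,\E[\tau_i^2]=\Tr\big((I+g_2)(G^2+hh^T)\big)\le(1+\|g\|)\,t^2 .
\]
Summing over the eigenvalues of $G$ gives $-\log\det(I+G)\le-\Tr G+t^2$. Substitute these bounds in~\eqref{eq:change}. The linear terms add up to $\eta c^TMh-\Tr G+d\,\E[z_i]=\langle g,(h,G)\rangle$, and the others to at most $(2+4p)(1+\|g\|)t^2\le5p(1+\|g\|)t^2$.
\end{proof}

The second lemma shows that a small gradient certifies near-optimality.

\begin{lemma}[Optimality gap]\label{lem:gap}
If $(x,M)$ is normalized and $\|g\|\le1/4$, then $\eta\,(c^Tx-\val)\le2d$.
\end{lemma}

\begin{proof}
Since $\sum_j\|v_j\|^p\ge1$, the rows with $\|v_i\|^2<1/2$ have total probability at most $n2^{-p/2}\le1/(4d)$. All other rows satisfy $v_iv_i^T\succeq\frac12u_iu_i^T$, and $d\,\E[u_iu_i^T]=I+g_2\succeq\frac34I$. Thus
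\begin{equation}\label{eq:round}
d\,\E[v_iv_i^T]\succeq\tfrac12\big(\tfrac34I-\tfrac14I\big)=\tfrac14I .
\end{equation}
Write an optimal solution as $x+Mh$, where we may assume $h\neq0$, and let $y_i=v_i^Th$. Then $|y_i|\le\|h\|$, and $y_i\ge-1$ by~\eqref{eq:slack}. So $y_i\ge|y_i|-2\ge y_i^2/\|h\|-2$, and~\eqref{eq:round} gives $d\,\E[y_i]\ge\|h\|/4-2d$. Consequently
\[
\eta\,(\val-c^Tx)=\eta c^TMh=g_1^Th+d\,\E[y_i]\ge-\tfrac14\|h\|+\tfrac14\|h\|-2d=-2d. \qedhere
\]
\end{proof}

\section{Quantum interior point method}\label{sec:ipm}

We now combine the three ingredients.

\begin{algorithm}[H]
\caption{Quantum IPM with a moving ellipsoid}\label{alg:ipm}
\Input{query access to $A,b,c$; $x_0$ and $R$ as in~\eqref{eq:start}; precision $\eps>0$}
\Output{a point $x\in P$ with $c^Tx\le\val+\eps$}
\BlankLine
let $x=x_0$, $M=I$, $\eta=\eta_0\coloneqq1/(R\|c\|)$ and $t=1/(125p)$\;
\While{true}{
  use Lemma~\ref{lem:gradient} to normalize $(x,M)$ and obtain $\tilde g$\;
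  \uIf{$\|\tilde g\|>1/5$}{let $(h,G)=-t\,\tilde g/\|\tilde g\|$ and $(x,M)\leftarrow(x+Mh,\,M(I+G))$\;}
  \uElseIf{$\eta<2d/\eps$}{$\eta\leftarrow2\eta$\;}
  \Else{\Return{$x$}\;}
}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that every call to Lemma~\ref{lem:gradient} succeeds. Then all iterates are interior by Lemma~\ref{lem:step}. We follow the potential $\Phi_\eta(x,M)$, which normalization does not change.

\emph{Large gradient.} Let $\gamma=\|\tilde g\|>1/5$. Then $\|\tilde g-g\|\le\gamma/4$, so $\langle g,(h,G)\rangle\le-\frac34\gamma t$ and $1+\|g\|\le\frac{25}4\gamma$. By Lemma~\ref{lem:step}, the step lowers the potential by at least
\[
\tfrac34\gamma t-\tfrac{125}4p\gamma t^2=\tfrac12\gamma t\ge\frac1{1250p}.
\]

\emph{Small gradient.} If $\|\tilde g\|\le1/5$, then $\|g\|\le1/4$, and Lemma~\ref{lem:gap} gives $\eta(c^Tx-\val)\le2d$. So a returned point is $\eps$-optimal, and doubling $\eta$ raises the potential by at most $2d$. There are $O(L)$ doublings, since they occur only while $\eta<2d/\eps$.

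\emph{Number of iterations.} By~\eqref{eq:start} we have $\|a_i\|\le R\,s_i(x_0)$ and $\eta_0(c^Tx_0-\val)\le1$. As $p\ge\log n$, the potential starts at no more than $1+d+d\log R$. On the other hand, the ellipsoid of a normalized pair lies in $P\subseteq B(x_0,R)$, so $\Phi_\eta(x,M)\ge-\log|\det M|\ge-d\log R$. The steps can therefore lower the potential by only $O(dL)$ in total, and the algorithm returns within $T=O(pdL)$ iterations.

\emph{Complexity.} Stop after $T$ iterations in any case, and take $\delta=1/(2Tn^C)$ in Lemma~\ref{lem:gradient}. With probability at least $1-n^{-C}$ all calls succeed. Together they use $\tO(\sqrt n\,d^2)$ row queries and time $\tO(\sqrt n\poly(d))$, and each update takes a further $O(d^3)$ operations. If $n\le\sqrt n\,d^2$, that is $n\le d^4$, we instead read all $n$ rows once and do the normalization and sampling classically, in total time $\tO(\poly(d))$.
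\end{proof}

\appendix

\section{Relation to Lewis weights and Newton steps}\label{app:lewis}

This appendix justifies our terminology and is not used in the proof. Fix $x$ and let $\bar a_i=a_i/s_i(x)$. The $\ell_p$-Lewis weights~\cite{Lew,CP} of these vectors are the positive numbers $w_i$ with $w_i^{2/p}=\bar a_i^TH^{-1}\bar a_i$, where $H=\sum_iw_i^{1-2/p}\bar a_i\bar a_i^T$. They sum to $d$, and the Lewis weight barrier is $\log\det H$. For any invertible $M$, the AM--GM and H\"older inequalities give
\[
d\,\det(M^THM)^{1/d}\le\Tr(M^THM)=\sum_iw_i^{1-2/p}\|v_i\|^2\le d^{1-2/p}\Big(\sum_i\|v_i\|^p\Big)^{2/p}.
\]
Equality holds for $M=H^{-1/2}$, where $d\pi_i=w_i$. Hence $\min_M\psi(x,M)=\frac12\log\det H+\frac dp\log d$.

The numbers $d\pi_i$ thus stand in for the Lewis weights. When $\|g\|\le1/4$, the matrix $Q=\sum_id\pi_i\bar a_i\bar a_i^T$ satisfies $\frac14I\preceq M^TQM\preceq\frac54I$, by~\eqref{eq:round} and~\eqref{eq:g}. So the direction $-Mg_1=-MM^T(\eta c-\sum_id\pi_i\bar a_i)$ is then an approximate Newton direction for these weights, with $MM^T$ in place of $Q^{-1}$.

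\section{Starting from the central path}\label{app:start}

The other form of the initial assumption in~\cite[Section~6]{AG} is the following. We are given $x_0$ and a constant $\eta'>0$ such that the Newton step of $F(x)=\eta'c^Tx+f(x)$ at $x_0$ has length at most $1/4$ in the norm $\|\cdot\|_{x_0}$ defined by $\nabla^2f(x_0)$. Here $f$ is a self-concordant barrier for $P$ with known parameter $1\le\vartheta\le\poly(n)$.

We show that for $\eta_0=\eta'/\vartheta$ and a suitable $M_0$, the value $\Phi_{\eta_0}(x_0,M_0)$ exceeds $\inf\Phi_{\eta_0}$ by $O(d\log n)$. Since $\Phi_\eta\ge\Phi_{\eta_0}$ for $\eta\ge\eta_0$, the proof in Section~\ref{sec:ipm} then applies from this start, with $L=\log n+\log(1+1/\eps)$.

\paragraph{The point.}
Let $y$ be interior, $\rho=\|y-x_0\|_{x_0}$ and $m=(x_0+y)/2$. We use three textbook properties of $f$ \cite[Sections~4.1--4.2]{Nes}: the unit ball of $\|\cdot\|_{x_0}$ around $x_0$ lies in $P$; the function $e^{-f/\vartheta}$ is concave; and at distance $r$ from $x_0$, $f$ exceeds its linearization at $x_0$ by at least $r-\log(1+r)$. They give, respectively,
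\[
s_i(y)\le(1+\rho)s_i(x_0),\qquad f(m)\le f(x_0)+\vartheta\log2,
\]
\[
F(m)-F(x_0)\ge-\tfrac\rho8+\tfrac\rho2-\log(1+\tfrac\rho2)\ge\tfrac\rho8-1 .
\]
The last two imply $\eta_0c^T(y-x_0)\ge\rho/(4\vartheta)-4$. Together with the first, for every $M$,
\[
\Phi_{\eta_0}(y,M)-\Phi_{\eta_0}(x_0,M)\ge\frac\rho{4\vartheta}-4-d\log(1+\rho)\ge-5-d\log(4\vartheta d).
\]
It remains to minimize $\psi(x_0,\cdot)$ to within $O(d\log n)$.

\paragraph{The ellipsoid.}
We use Gram--Schmidt with pivoting on the vectors $\bar a_i=a_i/s_i(x_0)$. For $j=1,\dots,d$, pick the vector at the largest distance $r_j>0$ from the span of the earlier picks. With quantum maximum finding~\cite{DHHM} this takes $\tO(\sqrt n\,d)$ row queries and time $\tO(\sqrt n\poly(d))$ in total. Let $q_1,\dots,q_d$ be the resulting orthonormal basis, and let $M_0$ have columns $q_j/r_j$. Then $|q_j^T\bar a_i|\le r_j$ for all $i$ and $j$, so $\|M_0^T\bar a_i\|\le\sqrt d$ and
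\[
\psi(x_0,M_0)\le d+\tfrac d2\log d+\sum_j\log r_j .
\]
For any normalized pair $(x_0,M)$, Hadamard's inequality for the vectors $M^T\bar a_i$ of the picked rows gives $|\det M|\prod_jr_j\le1$. Hence $\psi(x_0,M)\ge\sum_j\log r_j$, as required.

\end{document}
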